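# Exact Weighted Model Counting for Discrete Probabilistic Programs with Loops and Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compilation theorem for the language Dice (Holtzen, Van den Broeck and Millstein, 2020) expresses the posterior of a discrete probabilistic program as a ratio of two weighted model counts. The formulas being counted do not depend on the biases of the program's coins. The theorem covers only programs whose executions have bounded length.

We extend it to nested unbounded loops and linear recursion, with observations anywhere and no termination assumption. We (1) compile every such program of size $n$ to finite formulas of size $2^{O(n)}$ that are exact for all biases in $(0,1)$, a size that is needed even without recursion; (2) translate it in *polynomial time* into a non-recursive Dice program with the same posterior for all such biases; and (3) show that unrestricted recursion has no exact compilation of this kind, but has a convergent one. The construction also gives polynomial-time inference at bounded treewidth, however unlikely the evidence.

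## 1 Introduction

Exact inference asks for the posterior distribution that a probabilistic program defines. For discrete programs, a successful strategy is to compile the program to Boolean formulas and apply *weighted model counting* (WMC). Holtzen et al. [2020] developed this strategy for Dice, a first-order language with coin flips, observations and non-recursive functions. Their main theorem associates with a program $p$ a tuple of formulas $\varphi$ and a formula $\gamma$ that give its accepting probability and its posterior:

$$
[\![p]\!]_A=\mathrm{WMC}(\gamma),\qquad
[\![p]\!]_D(v)=\frac{\mathrm{WMC}((\varphi\Leftrightarrow v)\wedge\gamma)}{\mathrm{WMC}(\gamma)}. \tag{1}
$$

The biases enter only as weights, so a single compilation serves all of their values.

The compiler spends one variable on each flip that an execution might perform. It therefore cannot handle unbounded loops or recursion, which its authors list as future work. Later systems support these features by analysing a Markov chain or solving equations [Torres-Ruiz et al. 2024; Chiang et al. 2023]. They do not produce formulas satisfying (1).

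We show that such formulas exist for all *linear* recursive programs, in which each activation makes at most one recursive call. This class contains nested `while` loops. It also contains non-tail recursion, whose unbounded stack gives infinitely many configurations. Moreover, these features can be removed at the source level with polynomial overhead: `observe` and non-recursive functions already express them.

The contributions are as follows.

- We prove the posterior identity in (1) for linear programs, with formulas of size $2^{O(n)}$. We also give a polynomial-time translation into non-recursive Dice that is exact for all biases at once (Theorem 4.4, the main result).
- For arbitrary recursion, we give a translation of size $\mathrm{poly}(n,h)$ that omits only executions making at least $2^h$ calls (Theorem 4.5).
- We derive a PSPACE upper bound matching the hardness result of Holtzen et al. We also strengthen the treewidth bound of Peterseim and Lopuhaä-Zwakenberg [2026] by allowing recursion and removing its dependence on the accepting probability (Sections 5.1 and 5.2).
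- We show that the size bound and the hypotheses of the main theorem are needed (Section 5.3).

The results are theoretical, and no implementation is reported. Proofs are in Appendix A.

## 2 An Overview of the Compilation

### 2.1 Trading a Loop for an Observation

Two players take turns until one of them hits a target:

```
fun duel(t) {
  let hit = if t then flip θ1 else flip θ2 in
  if hit then t else duel(¬t) }
duel(T)
```

The result is true with probability $\theta_1/(\theta_1+(1-\theta_1)\theta_2)$. No finite unrolling gives this number, but the following loop-free program does:

```
let a = flip θ1 in let b = flip θ2 in let _ = observe a ∨ b in a
```

It samples one successor for each state of the loop, observes that these choices contain no cycle, and follows them from the initial state. The classical matrix-forest theorem shows that this works for every finite absorbing Markov chain.

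The replacement is not valid in context. Placed in one branch of a conditional, the new observation changes the posterior of the guard. We therefore keep an explicit normalizing constant for each function, the same for all arguments, and charge it even when the call is skipped.

### 2.2 Pending Calls

Now consider a message that passes through a random number of noisy relays and back:

```
fun relay(m) {
  if flip θ1 then m else
  let k = chooseKey(m) in
  let r = relay(encode(k, m)) in decode(k, r) }
```

The stack holds arbitrarily many keys. The semantics still satisfies a linear system, but its rows may sum to more than one. Cramer's rule then gives a rational function with no visible control over signs, whereas a model count has only nonnegative terms. Section 5.3 shows that rationality alone is insufficient.

We generate the stack *backwards*. We first sample the deepest call, then its caller, and so on. Each frame is created at the moment it is popped, so no stack is needed. The weights of this reversed process are themselves sums over forests, so a second use of the matrix-forest theorem solves it without subtraction.

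### 2.3 Keeping the Program Small

A loop over $b$ bits has $2^b$ states, so a small Dice program cannot store a forest on them. However, the sum over all forests is a polynomial in the few biases that occur in the program text. A monomial therefore has a short name. The sum is also a determinant, so each bit of each coefficient can be computed in polynomial space, which non-recursive functions can simulate. The translated program samples a monomial and never builds a forest.

## 3 The Language

### 3.1 Syntax

We use the expressions of Dice and allow groups of mutually recursive functions:

```
τ ::= Bool | τ × τ        v ::= T | F | (v, v)        a ::= x | v
e ::= a | fst a | snd a | (a, a) | let x = e in e | if a then e else e
    | flip θi | observe a | f(a)
group ::= rec { fun f(x:τ):τ {e}  ...  fun f(x:τ):τ {e} }
p ::= group ... group e
```

A function may call functions of its own group (*internal* calls) or of earlier groups (*external* calls). A program without internal calls is a *core* program. Core programs are the language of Holtzen et al.

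The parameters $\theta_1,\dots,\theta_k$, with $k\ge1$, are symbols ranging over $(0,1)$. Numerical biases are obtained by instantiating them, and biases 0 and 1 are written as constants. Programs are well typed. The *size* $n$ counts symbols with every subexpression annotated by its type. We use Boolean operators and arbitrary arities as sugar.

### 3.2 Semantics

A closed expression denotes a subprobability distribution. Values, pairs and projections denote point masses, and a conditional selects a branch. The expression `flip θi` gives mass $\theta_i$ to T and $1-\theta_i$ to F. The expression `observe T` is the point mass at T, and `observe F` is zero. Sequencing is given by

$$
[\![\texttt{let }x=e_1\texttt{ in }e_2]\!](v)=\sum_{v'}[\![e_1]\!](v')\,[\![e_2[x\mapsto v']]\!](v).
$$

A call looks up the meaning of its function. Each group denotes the least solution of its defining equations, which is the limit of iteration from zero.

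We put $[\![p]\!]_A=\sum_v[\![p]\!](v)$ and $[\![p]\!]_D(v)=[\![p]\!](v)/[\![p]\!]_A$, with $0/0=0$. The missing mass, from failed observations and divergence, is assigned to an extra result $\bot$. All other results are *proper*.

### 3.3 Runs & Linear Recursion

A *site* is an occurrence of a flip or a call in a function body. Execute the body on a given argument, supplying an *answer* at each site reached. A flip is answered by a Boolean. A call is answered by a value of its result type or by $\bot$. Execution continues after a failed observation, and it continues after the answer $\bot$ using the all-F value.

A *run* is a complete sequence of answers. Its *result* is $\bot$ if an observation failed or an answer was $\bot$, and is the value of the body otherwise. Induction on expressions shows that drawing each answer from the distribution of its site gives the result the distribution denoted by the body.

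A program is **linear** if every run contains at most one internal call. Different branches may contain different internal calls, and external calls are unrestricted. Loops are tail-recursive functions, and nested loops are successive groups.

## 4 Probabilistic Inference for Recursive Programs

In our formulas, the two literals of each variable have weights $(\theta_i,1-\theta_i)$ for some $i$, or $(\frac12,\frac12)$. The count $\mathrm{WMC}(\psi)$ is the sum, over models of $\psi$, of the product of their literal weights. For a tuple of formulas $\varphi$, the formula $\varphi\Leftrightarrow v$ asserts componentwise equality.

We proceed in stages, from Markov chains to one recursive group and then to whole programs.

### 4.1 Forest Expressions

A *network* has a finite set $T$ of states, a finite set $A$ of sinks, and weights $W(s,b)$ for $s\in T$ and $b\in T\cup A$. Its Laplacian is the $T\times T$ matrix

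$$
L(s,t)=[s=t]\sum_bW(s,b)-W(s,t).
$$

An *$(s,t)$-forest* is an acyclic map $\pi:T\setminus\{t\}\to T\cup A$ whose iteration leads from $s$ to $t$, possibly in zero steps. The matrix-forest theorem, a case of the all-minors theorem [Chaiken 1982], states that

$$
H_W(s,t):=\sum_{(s,t)\text{-forests }\pi}\ \prod_{a\in T\setminus\{t\}}W(a,\pi(a))=\operatorname{adj}(L)(s,t). \tag{2}
$$

A *forest expression* is a tree with leaves $0,1,x_1,y_1,\dots,x_k,y_k$. Its inner nodes are sums, products, and nodes $H_W(s,t)$ with one child for each entry of $W$. Its size is its number of nodes, without sharing. It denotes a polynomial with nonnegative integer coefficients.

A *positive point* assigns positive reals to all $x_i,y_i$. It represents the biases $\theta_i=x_i/(x_i+y_i)$.

### 4.2 Compiling One Recursive Group

In the next definition, $B(u,v)$ is the weight with which the call $u$ yields $v$ without recursing. The entry $K(u,u';v',v)$ is the weight with which $u$ calls $u'$ and, if answered by $v'$, yields $v$.

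**Definition 4.1.** A *call system* consists of a finite set $U$, finite result sets $V_u\supsetneq\{\bot\}$ for $u\in U$, and nonnegative weights $B(u,v)$ and $K(u,u';v',v)$ for $v\in V_u$, $v'\in V_{u'}$. They must satisfy:

1. $P(u,u'):=\sum_vK(u,u';v',v)$ does not depend on $v'$;
2. $K(u,u';\bot,v)=0$ for proper $v$;
3. $d(u):=\sum_vB(u,v)+\sum_{u'}P(u,u')>0$.

Its *solution* is the least nonnegative $X$ such that, for proper $v$,

$$
d(u)X(u,v)=B(u,v)+\sum_{u',\,v'\ne\bot}K(u,u';v',v)X(u',v'). \tag{3}
$$

It is completed by $X(u,\bot)=1-\sum_{v\neq\bot}X(u,v)$.

Condition 1 says that the choice of a call cannot depend on that call's answer. This is what makes reversal possible.

**Lemma 4.2 (Stack Reversal).** *Suppose forest expressions $B,K$ of size at most $S$ form a call system at every positive point. Let $M=\sum_u|V_u|$.*

*In time $\mathrm{poly}(MS)$ one can construct forest expressions $N(u,v)$ and $Z$, of size $M^{O(1)}S$, such that $Z>0$ and $X(u,v)=N(u,v)/Z$ at every positive point. This includes $v=\bot$.*

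*Their values at a positive integer point can be computed from the table of values of $B,K$ in space polylogarithmic in the length of that table.*

### 4.3 Functions & Programs

Applying the lemma to each group in turn gives the following representation.

**Theorem 4.3 (Positive Representation).** *For a linear program $p$ of size $n$, one can construct in time $2^{O(n)}$ forest expressions $N(o)$, one for each result $o$ including $\bot$, with two properties.*

1. *At every positive point, $\sum_oN(o)>0$ and $[\![p]\!](o)=N(o)/\sum_{o'}N(o')$.*
2. *Given $p$ and access to a positive integer point with $\Lambda$-bit coordinates, any bit of the value of $N(o)$ can be computed in space $\mathrm{poly}(n+\log\Lambda)$.*

The main theorem follows from these two properties alone.

**Theorem 4.4 (Compilation Correctness with Recursion).** *Let $p$ be a linear program of size $n$ and type $\tau$, with $k$ parameters.*

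**(a) Formulas.** *In time $2^{O(n)}$ one can construct $(\varphi,\gamma,\nu)$, independent of $\theta$, such that for all $\theta\in(0,1)^k$ and all $v:\tau$ we have $\mathrm{WMC}(\nu)>0$ and*

$$
[\![p]\!]_A=\frac{\mathrm{WMC}(\gamma)}{\mathrm{WMC}(\nu)},\qquad
[\![p]\!]_D(v)=\frac{\mathrm{WMC}((\varphi\Leftrightarrow v)\wedge\gamma)}{\mathrm{WMC}(\gamma)}.
$$

**(b) Core programs.** *In time $\mathrm{poly}(n)$ one can construct a core program $p^\ast$ of type $\mathrm{Bool}\times\tau$, using the biases $\theta_1,\dots,\theta_k,\frac12$, such that for all $\theta\in(0,1)^k$ and all $v:\tau$,*

$$
[\![p^\ast]\!]_D((\mathrm T,v))=[\![p]\!](v).
$$

*In particular, observing the first component and returning the second gives a core program with the same posterior as $p$.*

**(c) Decision diagrams.** *Formulas satisfying the identities in (a) can be constructed as ordered binary decision diagrams (BDDs), with a common variable order, in time $2^{O(kn)}$.*

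For core programs, (1) says that $\nu$ can be taken to be true. With loops the third formula is unavoidable, but only the accepting probability uses it.

### 4.4 Arbitrary Recursion

Draw a finite execution as a binary tree. Each call is a node whose subtrees are the callee's execution and the remainder of the caller's body. A leaf has *dimension* 0. A node whose subtrees have dimensions $a,b$ has dimension $\max(a,b)$ if $a\ne b$, and $a+1$ otherwise.

Let $[\![p]\!]^{\le h}(v)$ be the probability of the accepting executions that return $v$ and have dimension at most $h$. These executions can be arbitrarily long.

**Theorem 4.5 (Arbitrary Recursion).** *For every program $p$, linear or not, and every $h\ge0$, Theorems 4.3 and 4.4 hold for $[\![p]\!]^{\le h}$, with $n(h+1)$ in place of $n$. Moreover,*

$$
0\le[\![p]\!](v)-[\![p]\!]^{\le h}(v)\le\Pr[\,p\text{ accepts and returns }v\text{ after at least }2^h\text{ calls}\,],
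$$

*and the right side tends to zero as $h\to\infty$.*

The compilation is thus exact for every program of bounded dimension. If the expected number of calls is $C<\infty$, additive error $\varepsilon$ in $[\![p]\!]$ needs a core program of size only $\mathrm{poly}(n,\log(2+C/\varepsilon))$.

## 5 Discussion & Analysis

### 5.1 The Complexity of Exact Inference

Holtzen et al. prove PSPACE-hardness and ask for tighter bounds. Theorem 4.3 gives the matching upper bound.

**Corollary 5.1.** *Given a linear program $p$, rational biases, a value $v$ and a rational $t$, deciding whether $[\![p]\!]_D(v)>t$ is PSPACE-complete.*

For programs with finitely many configurations, the upper bound also follows from known space-efficient algorithms for Markov chains; see Bun et al. [2022].

### 5.2 When Is Recursive Inference Fast?

A body is *flat* if it is a list of single-assignment instructions over Boolean variables. Each instruction is a gate of fan-in at most two, a flip, an observation, or a guarded call `z = if c then g(y) else (F,...,F)`, where `y` and `z` are tuples of variables. Every body can be flattened by computing path conditions.

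The *primal graph* of a flat body joins variables that share an instruction. It also joins all argument and result variables to each other. The *width* of a flat program is the largest treewidth of these graphs.

**Theorem 5.2.** *For a flat linear program of width $\kappa$ with rational biases, every posterior probability can be computed as a floating-point number with relative error at most $2^{-\ell}$ in time $2^{O(\kappa)}\mathrm{poly}(n,\ell)$. Here $n$ includes the bit lengths of the biases.*

Peterseim and Lopuhaä-Zwakenberg [2026] prove a treewidth bound for non-recursive programs and additive error. Their running time has a factor $\log^3(2/[\![p]\!]_A)$, which can be exponential in $n$. Theorem 5.2 has no such factor.

### 5.3 Limits of Weighted Formulas

**Proposition 5.3.** *Consider formulas that are independent of $\theta$ and weighted as in Section 4.*

1. *Some core programs of size $n$ need $2^{\Omega(n)}$ variables to represent their posterior.*
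2. *Some linear program has an accepting probability that is not a single weighted model count.*
3. *Some linear program has a posterior that no formulas represent on the closed cube $[0,1]^k$.*
4. *Some almost surely terminating program, with at most two internal calls per run, has a posterior that is a rational function of $\theta$ but that no formulas represent on $(0,1)^k$.*

## 6 Related Work

**Exact inference with loops and recursion.** Torres-Ruiz et al. [2024] add unbounded iteration to a discrete language and compute its semantics exactly. Chiang et al. [2023] translate a richer recursive language than ours into polynomial equations. Wu et al. [2026] apply a model checker when a program's Markov chain is finite. Ma et al. [2026] treat infinite-state loops with generating-function templates. Salmani and Derkinderen [2026] relate WMC to reachability in parametric Markov chains. To our knowledge, neither an exact parameter-independent WMC compilation of linear recursion nor a polynomial-time, parameter-independent elimination of loops was previously known.

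**Bernoulli factories.** The closest antecedent is due to Mossel and Peres [2005]. They show that a finite automaton reading a coin of unknown bias can be replaced by a block procedure, which is in effect a loop-free program with an observation. Their proof goes through Pólya's theorem and gives no size bound. Our final sampler is a succinct counterpart of their conversion from nonnegative coefficients to blocks. Paes Leme and Schneider [2026] revisit the case of several parameters. Sums over arborescences appear in the factories of Niazadeh et al. [2023] and in exact sampling [Propp and Wilson 1998].

**Recursive Markov chains.** Etessami and Yannakakis [2009] show that termination probabilities are rational under linear recursion and can be irrational in general. Lemma 4.2 adds the nonnegativity that WMC requires. Stratifying executions by dimension comes from the analysis of Newton's method by Esparza et al. [2010]. Time reversal of absorbed chains is classical, as is the Doob transform used in Appendix A.5.

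**Algebraic algorithms.** Polynomials whose coefficients are computable in polynomial space are studied by Koiran and Perifel [2009]. Subtraction-free state elimination is due to Grassmann et al. [1985]; see Fomin et al. [2016] for its use on spanning-tree polynomials. Solving each function separately along a tree decomposition follows Peterseim and Lopuhaä-Zwakenberg [2026].

## 7 Conclusion

The reduction from Dice to weighted model counting extends exactly to unbounded loops and linear recursion, and these features can be eliminated in polynomial time. Arbitrary recursion admits convergent compilations but, in general, no exact one.

The translation simulates a polynomial-space machine and is not intended as a practical compiler. We leave open whether the BDD bound $2^{O(kn)}$ can be lowered to $2^{O(n)}$ when the number of parameters grows.

## A Proofs

### A.1 Key Facts

**Selections.** A *selection* of a forest expression is a set of nodes that contains the root, is closed under taking parents, and contains no leaf 0. It must also contain:

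- all children of each selected product;
- exactly one child of each selected sum;
- for each selected node $H_W(s,t)$, exactly the children $(a,\pi(a))$ of one $(s,t)$-forest $\pi$.

By distributivity, the expression equals the sum over selections of the product of the selected leaves. Hence an expression of size $S$ has degree at most $S$, and its coefficients sum to at most $2^S$.

At an integer point with $\Lambda$-bit coordinates, every node therefore has a value of $O(S\Lambda)$ bits. By (2), these values can be computed in time $\mathrm{poly}(S\Lambda)$. An expression that vanishes at one positive point vanishes identically, so all zero tests can be made at the all-ones point.

**Absorbing networks.** A network with nonnegative real weights is *absorbing* if every state has a path of positive weights to a sink. Let $d$ be the vector of row sums, and let $\Pi$ be the state-to-state part of the row-normalized weights. Then $\Pi$ has spectral radius below one, and $L=\operatorname{diag}(d)(I-\Pi)$. Consequently

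$$
\det L>0,\qquad L^{-1}=\sum_{m\ge0}\Pi^m\operatorname{diag}(d)^{-1}.
$$

By (2), $H_W(s,t)>0$ exactly when $t$ is reachable from $s$. The normalized chain started at $s$ ends in the sink $a$ with probability

$$
\sum_tH_W(s,t)W(t,a)/\det L. \tag{4}
$$

**Small space.** Directed reachability is computable in space polylogarithmic in the input length [Savitch 1970]. So are iterated sums, iterated products and determinants of binary integers [Borodin et al. 1983]. Space-bounded maps can be composed by recomputing each intermediate bit on demand. The space used is the sum of the spaces of the stages, plus one position counter per stage.

### A.2 Proof of Lemma 4.2

Iterating (3) from zero gives, for proper $v_0$,

$$
X(u_0,v_0)=\sum_{m\ge0}\ \sum_{(u_1,v_1),\dots,(u_m,v_m)}
\left(\prod_{j=0}^{m-1}\frac{K(u_j,u_{j+1};v_{j+1},v_j)}{d(u_j)}\right)\frac{B(u_m,v_m)}{d(u_m)}. \tag{5}
$$

We may let the $v_j$ with $j\geq1$ range over $\bot$ as well, since condition 2 makes the added terms zero. By conditions 1 and 2, $P(u,u')$ is given by the forest expression $K(u,u';\bot,\bot)$.

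*Removing divergence.* Call $u$ *dead* if no $u'$ with $B(u',\cdot)\neq0$ is reachable from it, in zero or more steps, along nonzero entries of $P$. For each dead $u$, replace its $K$-entries by zero and set $B(u,\bot)=1$.

Before this change, no nonzero term of (5) visits a dead call. Afterwards, such a term must end at that call with $v_m=\bot$, which forces $v_0=\bot$. So the solution is unchanged. Every call now reaches one with a nonzero row of $B$.

*The forward network.* Fix $u_0$, and let $U_0$ be the set of calls reachable from it. Form a network on $U_0$ with weights $P(u,u')$ and a single sink, entered from $u$ with weight $\sum_vB(u,v)$. This network is absorbing.

Let $L$ be its Laplacian, $\Delta=\det L>0$, and $\eta(u)=H(u_0,u)>0$. Row $u_0$ of the identity $\operatorname{adj}(L)L=\Delta I$ reads

$$
\eta(u')d(u')=\sum_{u\in U_0}\eta(u)P(u,u')+[u'=u_0]\,\Delta. \tag{6}
$$

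Summing over $u'\in U_0$ gives

$$
\Delta=\sum_{u\in U_0}\sum_v\eta(u)B(u,v). \tag{7}
$$

We use (7) as the forest expression for $\Delta$.

*The backward network.* Its states are a new state $\iota$ and the pairs $(u,v)$ with $u\in U_0$ and $v\in V_u$. Its sinks are the elements of $V_{u_0}$. Its weights are zero except on the following edges.

| Edge | Weight |
|---|---|
| $\iota\to(u,v)$ | $\eta(u)B(u,v)$ |
| $(u',v')\to(u,v)$ | $\eta(u)K(u,u';v',v)$ |
| $(u_0,v)\to v$ | $\Delta$ |

By (7), the row of $\iota$ sums to $\Delta$. By condition 1 and (6), the row of $(u',v')$ sums to $\eta(u')d(u')$.

This network is absorbing. If $P(u,u')>0$, then by condition 1 every state $(u',v')$ has a positive edge to some state $(u,v)$. We can thus follow a path from $u_0$ to $u'$ backwards and then enter a sink. The state $\iota$ has a positive edge because $\Delta>0$.

In the normalized chain, the path $\iota,(u_m,v_m),\dots,(u_0,v_0),v_0$ has probability

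$$
\frac{\eta(u_m)B(u_m,v_m)}{\Delta}\cdot
\prod_{j=0}^{m-1}\frac{\eta(u_j)K(u_j,u_{j+1};v_{j+1},v_j)}{\eta(u_{j+1})d(u_{j+1})}\cdot
\frac{\Delta}{\eta(u_0)d(u_0)}.
$$

All factors $\eta$ and $\Delta$ cancel, leaving the corresponding term of (5). So the chain ends in each proper $v$ with probability $X(u_0,v)$. It is absorbed almost surely, so the same holds for $\bot$.

Let $H'$ denote the forest sums of the backward network. By (4), $X(u_0,\cdot)$ is proportional to

$$
R(u_0,v):=H'(\iota,(u_0,v)).
$$

*A common denominator.* Carry out this construction for every $u_0$, and put

$$
z(u)=\sum_vR(u,v),\qquad N(u,v)=R(u,v)\prod_{u'\ne u}z(u'),\qquad Z=\prod_uz(u).
$$

Then $Z>0$ and $X=N/Z$.

The dead calls and the sets $U_0$ are the same at all positive points, so the same expressions work everywhere. Each expression consists of $M^{O(1)}$ new nodes and $M^{O(1)}$ copies of input expressions. This gives the size and time bounds. Numerical evaluation takes a constant number of rounds of zero tests, reachability, sums, products and determinants, which gives the space bound. ∎

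### A.3 Proof of Theorem 4.3

Treat the main expression as a final group with a dummy argument. We construct expressions $N,Z$ for the groups in order, so that $N((f,a),v)/Z=[\![f]\!](a)(v)$, including for $v=\bot$. Regard `flip θi` as an external call with $N(\mathrm T)=x_i$, $N(\mathrm F)=y_i$ and $Z=x_i+y_i$.

Let the current group have size $n'$. Let $U$ consist of its pairs $(f,a)$ of a function and an argument, and let $V_{(f,a)}$ consist of $\bot$ and the values of the result type of $f$. A run reaches each site at most once, and types count towards the size. So the number of runs and the quantity $M$ are both $2^{O(n')}$.

The *weight* of a run of $f$ is a product with one factor for every external site in the body. A site that is reached contributes the callee's $N$ at the actual argument and answer. A site that is not reached contributes the callee's $Z$. Let $d_f>0$ be the product of the $Z$'s of all external sites. The weight of a run is then $d_f$ times the product of the probabilities of its external answers.

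Let $B(u,v)$ be the total weight of the runs of $u$ with no internal call and result $v$. Let $K(u,u';v',v)$ be the total weight of those with internal call $u'$, answer $v'$ and result $v$. We check Definition 4.1.

1. Fix a run up to its internal call, and fix any answer $v'$. By linearity, only external sites are reached afterwards, so the probabilities of the continuations sum to one. Thus $\sum_vK(u,u';v',v)$ is $d_f$ times the probability of making the call $u'$.
2. The answer $\bot$ forces the result $\bot$.
3. A run makes either no internal call or exactly one, so $d(u)=d_f>0$.

By Section 3.3, (3) is the defining equation of the group. Lemma 4.2 now supplies its $N$ and $Z$. For the last group this is property 1.

Each group multiplies the maximum expression size by $2^{O(n')}$. The group sizes sum to $O(n)$, so the final size and the construction time are $2^{O(n)}$.

For property 2, pass the table of all numerical values from each group to the next. By Section A.1, each table has length $2^{O(n)}\Lambda$. A stage enumerates runs, forms products and sums, and applies Lemma 4.2. This takes space $\mathrm{poly}(n+\log\Lambda)$. There are at most $n$ stages, and they compose as in Section A.1. ∎

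### A.4 Proof of Theorem 4.4

Let $E=\sum_oN(o)$, and let $S=2^{O(n)}$ bound its size. The biases $\theta$ correspond to the point $x_i=\theta_i$, $y_i=1-\theta_i$.

**Part (a).** Introduce a variable $a_\alpha$ for every node $\alpha$ of $E$. For every leaf $\alpha$ labelled $x_i$ or $y_i$, introduce also a variable $b_\alpha$ with weights $(\theta_i,1-\theta_i)$. Let $\nu$ assert that:

- the nodes with $a_\alpha$ true form a selection;
- $a_\alpha\Rightarrow b_\alpha$ at each $x_i$-leaf, and $a_\alpha\Rightarrow\neg b_\alpha$ at each $y_i$-leaf.

Being a selection is decidable in polynomial time, and hence by a circuit of size $\mathrm{poly}(S)$. Add one variable per gate, constrained to equal the value of that gate. This gives a formula of size $\mathrm{poly}(S)$ in which the gate variables are uniquely determined.

Give all $r$ variables other than the $b_\alpha$ the weights $(\frac12,\frac12)$. The variables $b_\alpha$ of unselected leaves are unconstrained and contribute a factor of one. So each selection contributes $2^{-r}$ times the product of its leaves, and $\mathrm{WMC}(\nu)=2^{-r}E>0$.

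Let $a_o$ be the variable at the root of $N(o)$. Exactly one $a_o$ holds in each model of $\nu$. Put $\gamma=\nu\wedge\neg a_\bot$. Let the $j$th component of $\varphi$ be the disjunction of the $a_v$ over the values $v$ whose $j$th bit is true. Then

$$
\mathrm{WMC}((\varphi\Leftrightarrow v)\wedge\gamma)=2^{-r}N(v).
$$

Both identities now follow from Theorem 4.3.

**Part (b).** Choose $q=O(n)$ with $Q=2^q>S$. Rename $x_1,y_1,\dots,x_k,y_k$ as $z_1,\dots,z_{2k}$. Every exponent in $N(o)$ is below $Q$, and every coefficient is below $2^Q$. Hence there are unique bits $\beta(o,m,j)$ such that

$$
N(o)=\sum_{m\in\{0,\dots,Q-1\}^{2k}}\ \sum_{j=0}^{Q-1}\beta(o,m,j)\,2^j\prod_iz_i^{m_i}. \tag{8}
$$

*Computing the bits.* Substitute $z_i=2^{Q^i}$. The term indexed by $(m,j)$ becomes $\beta(o,m,j)$ times 2 to the power $j+\sum_im_iQ^i$. These exponents are distinct, since they are base-$Q$ expansions. So $\beta(o,m,j)$ is a specified bit of the value of $N(o)$ at this point.

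The point has $\log\Lambda=O(kn)$, and $k\le n$. By Theorem 4.3, a fixed deterministic machine computes $\beta$ from $(p,o,m,j)$ in space $\mathrm{poly}(n)$.

Encode the configurations of this machine by $\sigma=\mathrm{poly}(n)$ Booleans. Its transition map, with halting configurations left fixed, has a polynomial-size circuit. It is therefore a core function $\mathtt{step}_0$. Define

$$
\mathtt{step}_{t+1}(c)=\mathtt{step}_t(\mathtt{step}_t(c))\qquad(t<\sigma).
$$

The function $\mathtt{step}_\sigma$ performs $2^\sigma$ steps and so reaches the halting configuration. This gives a polynomial-size core function `beta`.

Encode a proper result $v$ as $(\mathrm T,v)$, and encode $\bot$ as F paired with the all-F value. Let `beta` return false on all other pairs.

*Computing powers.* For $\lambda\in\{\frac12,\theta_i,1-\theta_i\}$, let $\mathtt{all}_0()$ be a coin of bias $\lambda$, obtained by negating a flip if necessary. Define

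$$
\mathtt{all}_{t+1}()=\mathtt{all}_t()\wedge\mathtt{all}_t().
$$

For a $q$-bit number $m$, let `pow[λ](m)` observe $\mathtt{all}_t()$ for each position $t$ at which $m$ has a one. It accepts with probability $\lambda^m$.

*The program.* The main expression of $p^\ast$ is:

```
draw the bits of o, m1, ..., m2k, j with fair coins;
observe beta(o, m, j);
pow[1/2](Q-1-j);
pow[θ1](m1); pow[1-θ1](m2); ... ; pow[θk](m2k-1); pow[1-θk](m2k);
o
```

Here $Q-1-j$ is the bitwise complement of $j$. The whole program can be written down in time $\mathrm{poly}(n)$.

Suppose the first line uses $r$ coins. By (8), the program gives the encoding of $o$ the mass $2^{-r-Q+1}N(o)$. The constant is positive and independent of $o$, so normalizing gives $[\![p]\!](o)$.

**Part (c).** Order the $r=O(kn)$ coins of the first line first. Follow them by $Q$ fresh variables of the appropriate bias for each of the $2k+1$ calls to `pow`.

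For $\nu$, build the complete decision tree on the first $r$ variables. At a leaf where $\beta$ is false, place F. At any other leaf, place a chain that tests the required number of variables in each block, negated in the blocks for $1-\theta_i$. This diagram has size $2^r\cdot O(kQ)$ and assigns the same masses as $p^\ast$.

Let $\gamma$ be $\nu$ conjoined with the first bit of $o$, and let $\varphi$ be the remaining bits of $o$. All values of $\beta$ are obtained by evaluating each $N(o)$ at $z_i=2^{Q^i}$. By Section A.1 this takes time $2^{O(kn)}$. ∎

### A.5 Proof of Theorem 4.5

Unfolding the least fixed point expresses $[\![p]\!](v)$ as the total probability of the finite accepting executions that return $v$. A tree of dimension above $h$ has at least $2^{h+1}$ leaves, and hence at least $2^h$ calls. This proves the error bound. The bound is the tail of a convergent sum, so it tends to zero.

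It remains to prove Theorem 4.3 for $[\![p]\!]^{\le h}$, since Section A.4 uses nothing else.

A *position* $c$ consists of a function, an argument and a prefix of a run. There are $2^{O(n)}$ positions. Write $cz$ for $c$ extended by the answer $z$. For proper $v$, let $Y_j(c,v)$ be the probability that execution from $c$ ends with result $v$ and has dimension exactly $j$. Put $Y_{-1}=0$ and

$$
D_j(c,v)=\sum_{i<j}Y_i(c,v),\qquad O_j(c)=D_j(c,\bot)=1-\sum_{v\ne\bot}D_j(c,v).
$$

Suppose the next site of $c$ is a call, and let $c'$ be the callee's initial position. With $z$ and $v$ proper, the definition of dimension gives

$$
Y_j(c,v)=\sum_z\big(Y_j(c',z)D_j(cz,v)+D_j(c',z)Y_j(cz,v)\big)+G(c,v), \tag{9}
$$

where $G(c,v)=\sum_zY_{j-1}(c',z)Y_{j-1}(cz,v)$. It also gives

$$
D_j(c,v)=\sum_zD_j(c',z)D_j(cz,v)-G(c,v).
$$

Summing this identity over proper $v$ and subtracting from one yields

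$$
O_j(c)=O_j(c')+\sum_zD_j(c',z)O_j(cz)+\sum_vG(c,v). \tag{10}
$$

We now define a call system on the positions with $O_j(c)>0$. Unlisted entries are zero.

- If $c$ is a complete run with result $v$, put $B(c,v)=1$.
- If the next site is `flip θi`, then for every $v$, including $\bot$, put
$$K(c,c\mathrm T;v,v)=\theta_iO_j(c\mathrm T),\qquad K(c,c\mathrm F;v,v)=(1-\theta_i)O_j(c\mathrm F).$$
- If the next site is a call, put $B(c,v)=G(c,v)$ for proper $v$. For every $v$, including $\bot$, put
$$K(c,c';z,v)=O_j(c')D_j(cz,v)\quad\text{for all }z,$$
$$K(c,cz;v,v)=D_j(c',z)O_j(cz)\quad\text{for proper }z.$$

Entries that point to omitted positions vanish. Condition 1 holds because each $D_j(cz,\cdot)$ sums to one. Condition 2 holds because $D_j(c\bot,\cdot)$ is concentrated on $\bot$. Finally, $d(c)=O_j(c)>0$. This is (10) at calls, and it is immediate at flips and complete runs.

In an execution of dimension $j$, the positions whose subtrees have dimension $j$ form a single path from the root. Splitting executions along this path, using (9) at calls, writes $Y_j$ as a sum over such paths. A path of positive probability visits only positions with $O_j>0$, because $Y_j(c,v)\le O_j(c)$.

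The terms of (5) for our call system are indexed by the same paths, and their factors $O_j$ telescope. Hence the solution satisfies $X(c,v)=Y_j(c,v)/O_j(c)$ for proper $v$. Therefore

$$
Y_j(c,v)=O_j(c)X(c,v),\qquad D_{j+1}(c,v)=D_j(c,v)+Y_j(c,v),\qquad O_{j+1}(c)=O_j(c)X(c,\bot). \tag{11}
$$

At omitted positions, $Y_j$ and $O_{j+1}$ are zero.

Suppose inductively that $Y_{j-1}$, $D_j$ and $O_j$ are forest expressions divided by a common positive forest expression $Z_j$. This holds for $j=0$ with $Z_0=1$. The set of omitted positions is then the same at every positive point.

Multiplying all of $B,K$ by $Z_j^2\prod_i(x_i+y_i)$ turns them into forest expressions and preserves the solution. Lemma 4.2 gives $X=N/Z$. Equation (11) then continues the induction with $Z_{j+1}=Z_jZ$.

Each round multiplies sizes by $2^{O(n)}$ and is one small-space stage, as in Section A.3. After $h+1$ rounds, the numerators of $D_{h+1}$ at the initial position of the main expression have both properties of Theorem 4.3, with $n(h+1)$ in place of $n$. ∎

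### A.6 Proof of Corollary 5.1

Write $\theta_i=x_i/(x_i+y_i)$ with positive integers $x_i,y_i$. By Theorem 4.3, the bits of $N(v)$ and of $\sum_{v'\ne\bot}N(v')$ are computable in polynomial space. Testing the sum for zero and comparing the ratio with $t$ by cross-multiplication add a constant number of small-space stages.

Hardness is due to Holtzen et al. It also follows from the functions $\mathtt{step}_t$ of Section A.4. ∎

### A.7 Proof of Theorem 5.2

We first compute the posterior with $s=2^{O(\kappa)}\mathrm{poly}(n)$ additions, multiplications and divisions of nonnegative numbers, branching only on zero tests. We follow Section A.3, but store the actual probabilities for each completed group, so that $Z=1$. The arguments and results of a function form a clique, so $M\le n2^{O(\kappa)}$.

*Computing $B$ and $K$.* Use the commutative semiring of pairs (mass without failure, mass with failure). Addition is componentwise, and

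$$
(a,b)(a',b')=(aa',\ ab'+ba'+bb').
$$

Give each instruction a factor on its variables. Below, $\mathbf F$ is the all-F value.

| Instruction | Factor |
|---|---|
| gate, or call with false guard | $(1,0)$ if its output is correct, otherwise $(0,0)$ |
| flip | $(\theta_i,0)$ if true, $(1-\theta_i,0)$ if false |
| observation | $(1,0)$ if true, $(0,1)$ if false |
| external call $z=g(y)$ with true guard | $\big([\![g]\!](y)(z),\ [z=\mathbf F]\,[\![g]\!](y)(\bot)\big)$ |

Fix the argument variables according to $u$. For $B(u,\cdot)$, require all internal guards to be false.

For $K(u,u';v',\cdot)$, sum over the choice of the one internal call with a true guard, and require it to be the call $u'$. If $v'$ is proper, this call has output $v'$ and factor $(1,0)$. If $v'=\bot$, it has output $\mathbf F$ and factor $(0,1)$.

In both cases, sum the product of the factors over the remaining variables, keeping the result variables fixed. The first components give the entries for proper results. The sum of the second components gives the entry for $\bot$.

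A tree decomposition of width at most $2\kappa+1$ can be found in time $2^{O(\kappa)}n$ [Korhonen 2021]. Variable elimination along it computes all these sums with $2^{O(\kappa)}\mathrm{poly}(n)$ operations.

*Solving the call system.* In Section A.2, scaling $\eta$ and $\Delta$ together does not change the normalized backward chain. Also, $X(u_0,\cdot)$ is the normalization of $R(u_0,\cdot)$. So it suffices to compute entries of inverse Laplacians of absorbing networks.

To eliminate a state $c$ from such a network, replace each remaining weight $W(a,b)$ by

$$
W(a,b)+\frac{W(a,c)W(c,b)}{\sum_{b'\ne c}W(c,b')}.
$$

The new network is absorbing, and its Laplacian is the Schur complement of the old one. Its inverse is therefore the corresponding submatrix of $L^{-1}$.

Eliminate every state except the one or two that index the desired entry. With one state left, the entry is the reciprocal of its total sink weight. With two states $a,b$ left, of total sink weights $e_a,e_b$, the adjugate is given by (2), and the determinant is

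$$
W(a,b)e_b+W(b,a)e_a+e_ae_b.
$$

This takes $\mathrm{poly}(M)$ operations and no subtraction.

*Rounding.* Perform the $s$ operations with $\mu$-bit mantissas and unbounded binary exponents. Form $1-\theta_i$ exactly before rounding it. Zero is represented exactly and no positive number rounds to zero, so all zero tests are correct.

If all earlier values are correct within a factor $e^{\pm\delta}$, the next is correct within $e^{\pm(2\delta+2^{2-\mu})}$. The final logarithmic error is thus at most $2^{s+3-\mu}$, and $\mu=s+\ell+O(1)$ suffices.

The largest exponent magnitude at most doubles at each operation, up to an additive constant. So exponents need only $O(s+n)$ bits, and the total time is $\mathrm{poly}(s,n,\ell)$. ∎

### A.8 Proof of Proposition 5.3

**1.** The program $\mathtt{all}_t()$ with bias $\theta$ has size $O(t)$ and returns true with probability $\theta^{2^t}$. In any representation, the numerator is $\theta^{2^t}$ times a nonzero polynomial. The degree of a weighted model count is at most its number of variables.

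**2.** The function

```
fun f() { if flip θ then T else let _ = observe (flip θ) in f() }
```

accepts with probability $\theta/(1-\theta+\theta^2)$, which is not a polynomial.

**3.** Consider the program that returns F with probability $\theta_1$, and otherwise repeats `flip θ2` until it succeeds and returns T. At $\theta_1=\frac12$, the posterior of F is $\frac12$ when $\theta_2>0$ and is 1 when $\theta_2=0$. A representation must have a nonzero denominator at the latter point. It is then continuous there, a contradiction.

**4.** Consider the following program, with parameters $\theta$ and $\varepsilon$ and with each function in its own group:

```
fun back(dir) {
  if flip ε then F else
  if (flip θ) == dir then (if back(dir) then back(dir) else F) else T }
fun home() {
  if flip ε then T else
  let dir = flip θ in if back(dir) then home() else F }
home() ∧ home()
```

The call `home()` simulates a walk on the integers that starts at 0 and steps right with probability $\theta$. Before each step the walk is stopped with probability $\varepsilon$. The call terminates almost surely and reports whether the walk stops at 0. That event has probability

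$$
\varepsilon\sum_{m\ge0}\binom{2m}{m}\big(\theta(1-\theta)(1-\varepsilon)^2\big)^m
=\frac{\varepsilon}{\sqrt{1-4\theta(1-\theta)(1-\varepsilon)^2}}.
$$

The posterior of T is therefore the rational function

$$
\frac{\varepsilon^2}{1-4\theta(1-\theta)(1-\varepsilon)^2}.
$$

As $\varepsilon\to0$, this has order $\varepsilon$ when $\theta=\frac12$ and order $\varepsilon^2$ when $\theta=\frac14$.

A nonzero weighted model count is a positive combination of monomials in $\theta$, $1-\theta$, $\varepsilon$ and $1-\varepsilon$. Its order of vanishing is the least exponent of $\varepsilon$ among these monomials, which is the same for every $\theta\in(0,1)$. The order of a ratio of two counts is thus also independent of $\theta$. So no such ratio equals this posterior. ∎
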